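\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The cost of computing localized solutions of relaxed one-sided Lipschitz inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Beyn and Rieger specifies a ball that contains a solution of a relaxed one-sided
Lipschitz inclusion, but their iteration may converge to a solution outside this ball. A method
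is given that solves the inclusion within the ball, up to a relative tolerance $\epsilon$, by
$O((\kappa^2-1)/\epsilon+\log(1/\epsilon))$ projections, where $\kappa$ is the condition number.
A matching lower bound of order $(\kappa^2-1)/\epsilon$ is proved for all randomized methods. If
the ball is shrunk by any factor in $(1/\kappa,1)$, the cost becomes exponential in the
dimension, even when the smaller ball is known to contain a solution.
\end{abstract}

\section{Introduction and notation}

An algebraic inclusion usually has many solutions, and a solver need not find the one that an
existence theorem describes. This paper studies the difference for the inclusion
\begin{equation}\label{basic}
\bar y\in F(x),
\end{equation}
where $F$ has convex and compact images in $\R^d$, is $L$-Lipschitz, and is relaxed one-sided
Lipschitz (ROSL) in the sense of Donchev \cite{Donchev} with a constant $l<0$. The ratio
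$\kappa:=L/|l|$ will be called the condition number. Since $L$ may be enlarged, it is assumed
throughout that $\kappa>1$.

Let $\tilde x$ be an initial guess, and put $r:=\dist(\bar y,F(\tilde x))/|l|$. Beyn and Rieger
proved in \cite[Corollary 3]{BR10} that the solution set $S_F$ of \eqref{basic} meets the ball
$B(\tilde x,r)$. This localization underlies their analysis of the implicit Euler scheme for
differential inclusions. In \cite[Theorem 1]{BR13} they sharpened it to
\begin{equation}\label{small:ball}
S_F\cap B\Big(\tilde x+\frac1{2l}\big(\bar y-\Proj(\bar y,F(\tilde x))\big),\frac r2\Big)
\neq\emptyset
\end{equation}
and added the lower estimate in
\begin{equation}\label{two:sided}
r/\kappa\le\dist(\tilde x,S_F)\le r.
\end{equation}
Moving repeatedly to the center of the ball in \eqref{small:ball} gives an iteration that
converges linearly to a solution if $\kappa<2$, see \cite[Section 3]{BR13}. Its limit, however,
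can lie outside both balls associated with the initial guess (Example \ref{miss} below). This
raises the question treated here: \emph{how much does it cost to compute a solution in the place
where the theorem says that there is one?}

The closest earlier result is due to Rieger and Weth \cite[Section 6]{RW}. They extended the
theorem and the iteration to Hilbert spaces and observed that, for $\kappa<2$, the limit lies in
$B(\tilde x,r/(2-\kappa))$. Eberhard, Mordukhovich and Rieger \cite{EMR} used balls of the type
\eqref{small:ball} to describe the whole solution set. For set-valued contractions, the nearest
point version of Nadler's iteration \cite{Nadler} converges linearly and never leaves the
analogue of $B(\tilde x,r)$, so that this localization costs nothing there. The complexity
results in \cite{VX} for set-valued contractions and in \cite{GIGM} for a relaxation of strong
convexity concern the search for an arbitrary solution.

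Theorem \ref{upper} provides a method that reaches the smaller ball \eqref{small:ball} and the
solution set up to a distance $\epsilon r$, for every $\kappa$ and at a cost that does not depend
on the dimension. Theorem \ref{lower} shows that the leading term $(\kappa^2-1)/\epsilon$ of this
cost is optimal up to an absolute factor, even for the larger ball. In particular, localized
solutions cannot be computed at a dimension-independent linear rate, however close $\kappa$ is to
one. By Theorem \ref{exponential}, the radii of both balls are exact thresholds below which the
cost is exponential in $d$. The same theorem shows that the factor $\kappa$ between the two sides
of \eqref{two:sided}, which is obtained from one evaluation of $F$, cannot be reduced by
subexponentially many evaluations.

\bigskip

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ stand for the Euclidean norm and inner
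product, $B(x,R)$ for a closed ball, and $\CC(\R^d)$ for the nonempty convex and compact subsets
of $\R^d$. For $A\in\CC(\R^d)$, the point of $A$ nearest to $y$ is $\Proj(y,A)$, and
$\|A\|:=\max_{y\in A}|y|$. A mapping $F:\R^d\to\CC(\R^d)$ is $L$-Lipschitz and $l$-ROSL if for all
$x,x'\in\R^d$ and $y\in F(x)$ there are $y',y''\in F(x')$ with
\[|y'-y|\le L|x'-x|\quad\text{and}\quad\langle y''-y,x'-x\rangle\le l|x'-x|^2.\]

If $r>0$, then $F$ can be replaced by $x\mapsto(F(\tilde x+rx)-\bar y)/(|l|r)$. It therefore
suffices to consider $\tilde x=\bar y=0$ and mappings that are \emph{normalized}, which means that
$F$ is $(-1)$-ROSL and $\kappa$-Lipschitz and that $v:=\Proj(0,F(0))$ is a unit vector. We write
\[\alpha:=\sqrt{\kappa^2-1},\qquad K_\tau(\rho):=B(\tau v,\rho(1-\tau)),\qquad K_\tau:=K_\tau(1).\]
Thus $K_0$ is the ball from \cite{BR10}, and $K_{1/2}\subset K_0$ is the ball \eqref{small:ball}.
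A point $x$ is an \emph{$\epsilon$-solution in $K_\tau$} if $\dist(x,S_F)\le\epsilon$ and
$\dist(x,K_\tau)\le\epsilon$. Applied at an arbitrary point $x$, estimate \eqref{two:sided} reads
\begin{equation}\label{error:bound}
\kappa^{-1}\dist(0,F(x))\le\dist(x,S_F)\le\dist(0,F(x)).
\end{equation}

\section{A localizing solver for ROSL inclusions}

The method below does not project the origin to $F(x)$. It projects the moving target
$\lambda(v-2x)$, where $\lambda$ decreases from almost one to almost zero.

Given $\epsilon\in(0,\frac15]$, define the angles
\begin{equation}\label{angles}
\psi_0:=\arccos\sqrt\epsilon,\qquad
\psi_{k+1}:=\max\Big\{\psi_k-\frac{\epsilon}{18\alpha^2},\ \frac{\psi_k}2,\ \frac{3\epsilon}4\Big\},
\end{equation}
let $N$ be the first index with $\psi_N=\frac34\epsilon$, and put
\[\lambda_k:=\sin^2\psi_k,\qquad\nu_k:=\lambda_k(1-\lambda_k)-\frac{\epsilon\psi_k}4
\qquad(0\le k\le N).\]
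Starting from $x_0:=0$ and $w_0:=v$, compute for $k=1,\dots,N$
\begin{equation}\label{iteration}
\begin{aligned}
h_k&:=\Big(1-2\lambda_k+\frac{2\nu_k}{\lambda_{k-1}-\lambda_k}\Big)^{-1},\\
x_k&:=x_{k-1}+h_k\big(w_{k-1}-\lambda_k(v-2x_{k-1})\big),\\
w_k&:=\Proj\big(\lambda_k(v-2x_k),F(x_k)\big).
\end{aligned}
\end{equation}
The coefficients depend only on $\kappa$ and $\epsilon$, and $x_N$ is obtained from the $N$
projections $w_0,\dots,w_{N-1}$.

\begin{theorem}\label{upper}
Let $F:\R^d\to\CC(\R^d)$ be normalized, and let $0<\epsilon\le\frac15$. Then the iteration
\eqref{iteration} is well defined and satisfies
\[\dist(x_k,K_{1/2})\le\epsilon\quad(0\le k\le N)\qquad\text{and}\qquad
\dist(0,F(x_N))\le\epsilon.\]
In particular, $x_N$ is an $\epsilon$-solution in $K_{1/2}$. The number of steps is bounded by
\begin{equation}\label{steps}
N\le29\,\frac{\kappa^2-1}{\epsilon}+\log_2\frac1\epsilon+3.
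\end{equation}
\end{theorem}

For single-valued mappings, the first lemma is the computation behind Zarantonello's iteration
\cite{Zarantonello}. That computation does not apply here, because the Lipschitz and the ROSL
property may be realized by different elements of an image. They are therefore used one after the
other, by way of an auxiliary point.

\begin{lemma}\label{step}
Let $F$ be $(-1)$-ROSL and $\kappa$-Lipschitz, and let $x,u\in\R^d$, $w\in F(x)$ and $c\ge0$. Then
\[\dist\big(w-(1+c)u,F(x+u)\big)\le\sqrt{c^2+\alpha^2}\,|u|.\]
\end{lemma}

\begin{proof}
Put $y:=w-(1+c)u$, and assume that $\eta:=\dist(y,F(x+u))>0$. The unit vector
$p:=(\Proj(y,F(x+u))-y)/\eta$ satisfies $\langle w''-y,p\rangle\ge\eta$ for all $w''\in F(x+u)$.
For every $t\ge0$, there exists $w'\in F(x+tp)$ with $\langle w'-w,p\rangle\le-t$, and there
exists $w''\in F(x+u)$ with $|w''-w'|\le\kappa|u-tp|$. With $u_1:=\langle u,p\rangle$ and
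$u_2:=|u-u_1p|$, it follows that
\[\eta\le(1+c)u_1-t+\kappa|u-tp|\quad\text{for all }t\ge0.\]
If $t:=u_1+u_2/\alpha$ is nonnegative, then $|u-tp|=\kappa u_2/\alpha$, and hence
\[\eta\le cu_1+\alpha u_2\le\sqrt{c^2+\alpha^2}\,|u|.\]
Otherwise $u_1<-|u|/\kappa$, and the choice $t=0$ gives
$\eta\le(\kappa-\kappa^{-1})|u|\le\alpha|u|$.
\end{proof}

The second lemma supplies a Lyapunov function. For $\lambda\in(0,1)$ and $\nu>0$, let
\[V(x,w;\lambda,\nu):=|v-2x|^2+\frac1\nu\,|w-\lambda(v-2x)|^2.\]

\begin{lemma}\label{lyapunov}
Let $F$ be normalized, let $0<\lambda'<\lambda<1$ and $\nu,\nu'>0$, and put
\[\Delta:=\lambda-\lambda',\qquad\mu:=\lambda(1-\lambda)-\nu,\qquad
\mu':=\lambda'(1-\lambda')-\nu'.\]
Assume that
\begin{equation}\label{budget}
\alpha^2\Delta^2\le4\nu'(\mu-\mu').
\end{equation}
Then $h:=(1-2\lambda'+2\nu'/\Delta)^{-1}$ is well defined and positive. For $w\in F(x)$, the points
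\[x':=x+h\big(w-\lambda'(v-2x)\big),\qquad w':=\Proj\big(\lambda'(v-2x'),F(x')\big)\]
satisfy $V(x',w';\lambda',\nu')\le V(x,w;\lambda,\nu)$.
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{mu}
\mu-\mu'=\Delta(1-2\lambda')-\Delta^2-\nu+\nu'.
\end{equation}
This number is positive by \eqref{budget}, so that
$\Delta(1-2\lambda')+2\nu'>\Delta^2+\nu+\nu'>0$. This proves the first assertion.

Put $z:=v-2x$, $u:=x'-x$ and $c:=2\nu'/\Delta$. As $u/h=w-\lambda'z$, the new target is
\[\lambda'(v-2x')=\lambda'z-2\lambda'u=w-(h^{-1}+2\lambda')u=w-(1+c)u.\]
Lemma \ref{step} therefore yields
\[V(x',w';\lambda',\nu')\le|z|^2-4\langle z,u\rangle
+\Big(4+\frac{4\nu'}{\Delta^2}+\frac{\alpha^2}{\nu'}\Big)|u|^2.\]
Since $\Delta z=u/h-(w-\lambda z)$, Young's inequality gives
\[-4\langle z,u\rangle=\frac4\Delta\langle w-\lambda z,u\rangle-\frac{4|u|^2}{h\Delta}
\le\frac{|w-\lambda z|^2}{\nu}+\Big(\frac{4\nu}{\Delta^2}-\frac4{h\Delta}\Big)|u|^2.\]
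Inserting the value of $h$ and using \eqref{mu} and \eqref{budget}, we obtain
\[V(x',w';\lambda',\nu')-V(x,w;\lambda,\nu)
\le\Big(\frac{\alpha^2}{\nu'}-\frac{4(\mu-\mu')}{\Delta^2}\Big)|u|^2\le0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The function $f(\psi):=\sin^2(2\psi)/\psi$ is log-concave on $(0,\frac\pi2)$, because
$(\log f)''=\psi^{-2}-8/\sin^2(2\psi)<0$. Moreover,
\[f(\psi_0)\ge\frac8\pi\,\epsilon(1-\epsilon)\ge2\epsilon\qquad\text{and}\qquad
f(\psi_N)\ge3\psi_N\ge2\epsilon,\]
where $\epsilon\le\frac15$ and $\psi_N\le\frac3{20}$ have been used. Hence $f\ge2\epsilon$ on
$[\psi_N,\psi_0]$. As $\lambda_k(1-\lambda_k)=\frac14\sin^2(2\psi_k)$, this means that
\begin{equation}\label{nu}
\nu_k\ge\tfrac18\sin^2(2\psi_k)>0\qquad(0\le k\le N).
\end{equation}

Let $1\le k\le N$ and $s:=\psi_{k-1}-\psi_k$. Since $\sin t/t$ decreases on $(0,\pi)$ and
$\psi_{k-1}\le2\psi_k$,
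\[\lambda_{k-1}-\lambda_k=\sin(\psi_{k-1}+\psi_k)\sin s\le\tfrac32\,s\sin(2\psi_k).\]
Together with \eqref{nu} and \eqref{angles}, this implies
\[\alpha^2(\lambda_{k-1}-\lambda_k)^2\le18\alpha^2s^2\nu_k\le\epsilon s\nu_k
=4\nu_k\Big(\frac{\epsilon\psi_{k-1}}4-\frac{\epsilon\psi_k}4\Big),\]
which is condition \eqref{budget} for the $k$-th step. By Lemma \ref{lyapunov}, the iteration is
well defined, and $V_k:=V(x_k,w_k;\lambda_k,\nu_k)$ is nonincreasing. From $1-\lambda_0=\epsilon$
and $\nu_0\ge\frac12\epsilon(1-\epsilon)$, we get
\[V_k\le V_0=1+\frac{\epsilon^2}{\nu_0}\le1+\frac52\epsilon.\]
Consequently $|x_k-\frac12v|\le\frac12\sqrt{V_k}\le\frac12+\epsilon$. By the Cauchy--Schwarz
inequality and $\lambda_N^2+\nu_N\le\lambda_N$,
\[|w_N|\le\lambda_N|v-2x_N|+|w_N-\lambda_N(v-2x_N)|
\le\sqrt{\lambda_NV_N}\le\tfrac34\epsilon\sqrt{\tfrac32}\le\epsilon.\]
Since $w_N\in F(x_N)$, estimate \eqref{error:bound} gives $\dist(x_N,S_F)\le\epsilon$.

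The maximum in \eqref{angles} is attained by the first entry at most $9\pi\alpha^2/\epsilon$ times,
by the second at most $\log_2(2\pi/(3\epsilon))$ times, and by the third once. This proves
\eqref{steps}.
\end{proof}

\begin{remark}
a) The function $V$ is suggested by Minty's change of variables for monotone operators
\cite{Minty}. For $\nu=\lambda(1-\lambda)$, it equals
\[\frac{|w|^2}{\lambda}+\frac{|(2x+w)-v|^2}{1-\lambda},\]
and for single-valued $F$, the correspondence $F(x)\mapsto2x+F(x)$ is nonexpansive.

b) Further accuracy is cheap once the location has been reached. Restart the method repeatedly with
tolerance $\frac15$, beginning at $x_N$ and normalizing anew each time. Every run takes
$O(\kappa^2)$ projections, divides the defect $\dist(0,F(x))$ by at least five, and moves the point
by at most $\frac65$ times the defect at its start. The resulting points converge linearly to an
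exact solution $\bar x$ with $\dist(\bar x,K_{1/2})\le\frac52\epsilon$.
\end{remark}

The next example shows that the iteration from \cite{BR13} cannot take the place of
\eqref{iteration}. It arises from the rotation example of that paper by adding a segment.

\begin{example}\label{miss}
For any $\kappa>1$, the mapping $F:\R^2\to\CC(\R^2)$ given by
\[F(x):=\begin{pmatrix}1\\0\end{pmatrix}
-\begin{pmatrix}1&\alpha\\-\alpha&1\end{pmatrix}x
+\Big\{s\begin{pmatrix}\alpha\\-1\end{pmatrix}:0\le s\le\frac\alpha2\Big\}\]
is normalized with $v=(1,0)$. Its solution set is the segment with endpoints
$\kappa^{-2}(1,\alpha)$ and $(1,\frac\alpha2)$. This segment is tangent to $K_{1/2}$ at the first
endpoint, which is therefore the only solution described by \eqref{small:ball}.

The iteration from \cite{BR13} is $x\mapsto x+\frac12\Proj(0,F(x))$, and its first step leads to
$(\frac12,0)$. At $x=(\frac12,0)+t(1,\alpha)$ with $0\le t\le\frac12$, the projection equals
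$(\frac12-t)(1,\alpha)$. Hence the iterates converge to the second endpoint $(1,\frac\alpha2)$,
which does not even belong to $K_0$.
\end{example}

\section{Lower bounds for localizing solvers}

In this section, a \emph{method with $n$ evaluations} knows $\kappa$ and $F(0)$, selects points
$x^1,\dots,x^n\in\R^d$ one after the other, and returns a point $x^{n+1}$. After selecting $x^k$, it
is told the entire set $F(x^k)$. Each point may be an arbitrary measurable function of the
previous answers and of a random seed. One evaluation thus reveals all projections to $F(x^k)$.
In all constructions, $v$ is the first standard unit vector, denoted by $e_0$.

\begin{theorem}\label{lower}
Let $\kappa>1$ and $\delta\in(0,1)$, let $n\ge\max\{1,\alpha^2\}$ be an integer, and let
\[0<\epsilon\le\frac{\kappa^2-1}{512\,n},\qquad d:=1+2nM,\qquad
M:=\Big\lceil\frac{2^{21}n^5}{\alpha^2\delta}\Big\rceil.\]
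For every method with $n$ evaluations, there is a normalized mapping $F:\R^d\to\CC(\R^d)$ for which
the method returns an $\epsilon$-solution in $K_0$ with probability at most $\delta$.
\end{theorem}

The proof hides a chain of constraints, of which each evaluation reveals only one more. This
device, including the small offsets that mask the later constraints, comes from nonsmooth convex
optimization \cite{NY,Nemirovski}; see \cite{WS} for randomized methods. The additional task is to
realize such a chain by an ROSL mapping whose complete images reveal nothing else. The ROSL and
Lipschitz properties will be checked through the functions
\[m_G(x,p):=\min_{y\in G(x)}\langle y,p\rangle\]
and Proposition \ref{criterion} in the Appendix.

\begin{proof}
Put
\[a:=\frac\alpha2,\quad\theta:=\frac a{8n},\quad\gamma:=\frac{a\theta}2=\frac{\alpha^2}{64n},\quad
\omega:=\frac\gamma{16n},\quad\beta:=1+\frac98\gamma.\]
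These numbers satisfy
\begin{equation}\label{parameters}
\gamma\le\frac{\min\{1,\alpha,\alpha^2\}}{64},\quad2n\theta^2=\frac\gamma2,\quad
2n\omega=\frac\gamma8,\quad\frac a{\sqrt n}\le\frac12,\quad\epsilon\le\frac\gamma8.
\end{equation}
Divide the set $\mathcal E$ of the standard unit vectors other than $e_0$ into $2n$ blocks of size
$M$, and choose a vector $e_j$ from the $j$-th block. For $j=1,\dots,2n$, define
\begin{align*}
p_j&:=e_0+\theta(e_1+\dots+e_j),\\
\phi_j(x)&:=\min\big\{2,\ 1+\langle2\gamma e_0-ae_j,x\rangle-j\omega|x|\big\}.
\end{align*}
The sets
\[Q:=[1,3]\times[0,2/\theta]^{d-1}\qquad\text{and}\qquad
E:=\Big\{2\|Q\|\Big(e_0-\frac e{2\theta}\Big):e\in\mathcal E\Big\}\]
do not depend on the choice of the $e_j$. Finally, let
\begin{align*}
P(x)&:=\{y\in Q:\langle p_j,y\rangle\ge\phi_j(x)\text{ for }j=1,\dots,2n\},\\
G(x)&:=\co(P(x)\cup E),\qquad F(x):=G(x)-\beta x.
\end{align*}
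The polytope $P(x)$ contains $2e_0$. Since $P(0)=Q$, the set $F(0)$ does not depend on the $e_j$,
and its element of minimal norm is $e_0$. All $y\in E$ satisfy $\langle p_j,y\rangle\ge\|Q\|>2$, so
that
\begin{equation}\label{halfspaces}
\langle p_j,y\rangle\ge\phi_j(x)\quad\text{for all }y\in G(x)\text{ and }j=1,\dots,2n.
\end{equation}

\emph{Step 1: The mapping $F$ is normalized.}\\
Fix a unit vector $p$ and a point $x$, and let $y^*$ minimize $\langle p,\cdot\rangle$ on $P(x)$. By
linear programming duality, there are multipliers $\sigma_j\ge0$ such that $y^*$ minimizes
$\langle p-\sum_j\sigma_jp_j,\cdot\rangle$ on $Q$, and such that $\sigma_i>0$ implies
$\langle p_i,y^*\rangle=\phi_i(x)\le2$. In the latter case, the coordinates of $y^*$ in the
directions $e_0$ and $e_i$ lie strictly below their upper bounds in $Q$. The corresponding
coordinates of $p-\sum_j\sigma_jp_j$ are then nonnegative, which means that
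\begin{equation}\label{multipliers}
\sum_j\sigma_j\le\langle p,e_0\rangle\le1\quad\text{and}\quad
\theta\sum_{j\ge i}\sigma_j\le\langle p,e_i\rangle\qquad\text{whenever }\sigma_i>0.
\end{equation}
Weak duality gives
\[m_P(x',p)\ge m_P(x,p)+\sum_j\sigma_j\big(\phi_j(x')-\phi_j(x)\big)\quad\text{for all }x'.\]
As $x$ is arbitrary and $\sum_j\sigma_j\le1$, the function $m_P(\cdot,p)$ is Lipschitz. At every
$x$ where it and all $\phi_j$ are differentiable, the same inequality shows that its gradient is
$\sum_j\sigma_j\nabla\phi_j(x)$.

Now $m_G(\cdot,p)$ is the minimum of $m_P(\cdot,p)$ and the constant
$\min_{y\in E}\langle p,y\rangle$. If $\langle p,e\rangle>3\theta$ for some $e\in\mathcal E$, then
this constant is less than $-\|Q\|$, and $m_G(\cdot,p)$ is constant. Otherwise, the gradient $g$ of
$m_G(\cdot,p)$ has almost everywhere the form
\[g=\sum_{j\in A}\sigma_j\Big(2\gamma e_0-ae_j-j\omega\frac x{|x|}\Big)\]
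with a possibly empty index set $A$. Put $\sigma:=\sum_{j\in A}\sigma_j\le1$. By
\eqref{multipliers},
\[\sum_{i\in A}\sigma_i\langle p,e_i\rangle
\ge\theta\sum_{i,j\in A,\ i\le j}\sigma_i\sigma_j\ge\frac\theta2\sigma^2,\]
and therefore
\[\langle g,p\rangle\le\gamma(2\sigma-\sigma^2)+\frac\gamma8\le\beta-1.\]
Furthermore, $|g|\le a+3\gamma$ and $\langle g,p\rangle\ge-3a\theta-\gamma/8\ge-7\gamma$. With
\eqref{parameters}, we find
\[|g-\beta p|^2\le(a+3\gamma)^2+14\beta\gamma+\beta^2\le0.3\,\alpha^2+1+17\gamma\le\kappa^2.\]
Both estimates also hold for $g=0$. By Proposition \ref{criterion}, $F$ is normalized.

\emph{Step 2: The vectors $e_{n+1},\dots,e_{2n}$ remain hidden.}\\
Choose the $e_j$ independently and uniformly from their blocks. Let $F_k$ be defined like $F$, but
with the constraints $j=1,\dots,k$ only. Consider the auxiliary run of the method in which the
$k$-th point $x^k$ is answered by $F_k(x^k)$. In this run, $x^k$ depends only on the seed and on
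$e_1,\dots,e_{k-1}$. For any $x$, at most $4a^2/\omega^2$ vectors $e\in\mathcal E$ satisfy
$a|\langle e,x\rangle|>\omega|x|/2$. Hence the event
\begin{equation}\label{event}
a|\langle e_j,x^k\rangle|\le\frac\omega2|x^k|\quad
\text{for all }1\le k\le n+1\text{ and }k\le j\le2n
\end{equation}
fails with probability at most
\[\frac{4(n+1)a^2}{\omega^2M}=\frac{2^{20}(n+1)n^4}{\alpha^2M}\le\delta.\]
If \eqref{event} holds, then $\phi_j(x^k)\le\phi_k(x^k)$ for $j>k$. Since also
$\langle p_j,y\rangle\ge\langle p_k,y\rangle$ on $Q$, the constraints with $j>k$ are redundant at
$x^k$, so that $F(x^k)=F_k(x^k)$. By induction, the auxiliary run then coincides with the run on $F$.

\emph{Step 3: The method fails on the event \eqref{event}.}\\
Assume that $x:=x^{n+1}$ satisfies $|x|\le1+\epsilon$, and that $|z-x|\le\epsilon$ for some
$z\in S_F$. Then $\beta z\in G(z)$, and \eqref{halfspaces} and \eqref{parameters} give
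$\phi_j(z)\le\beta\langle p_j,z\rangle<2$. The minimum defining $\phi_j(z)$ is thus attained by its
second entry, and
\begin{equation}\label{separation}
1-a\langle e_j,z\rangle\le\big(|\beta p_j-2\gamma e_0|+j\omega\big)|z|.
\end{equation}
By \eqref{parameters},
\[|\beta p_j-2\gamma e_0|^2\le\Big(1-\frac78\gamma\Big)^2+\frac{\beta^2\gamma}2\le1-1.2\,\gamma,\]
so that the right-hand side of \eqref{separation} is at most
\[\Big(1-0.6\,\gamma+\frac\gamma8\Big)(1+2\epsilon)\le1-0.475\,\gamma+2\epsilon.\]
The mean of $e_{n+1},\dots,e_{2n}$ has norm $n^{-1/2}$. By \eqref{event} with $k=n+1$, the mean of
the left-hand sides of \eqref{separation} over these indices is therefore at least
\[1-\frac\omega2|x|-\frac{a\epsilon}{\sqrt n}\ge1-\frac\gamma{16}-\frac\epsilon2.\]
It follows that $2.5\,\epsilon\ge0.4\,\gamma$, which contradicts $\epsilon\le\gamma/8$.

The probability of success, averaged over $e_1,\dots,e_{2n}$, is thus at most $\delta$, and the same
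bound holds for some fixed choice of these vectors.
\end{proof}

Theorems \ref{upper} and \ref{lower} together determine the cost of localization.

\begin{corollary}\label{cost}
Let $\tau\in\{0,\frac12\}$ and $0<\epsilon\le2^{-10}\min\{1,\alpha^2\}$. Let $n^*$ be the least
number of evaluations with which, in every dimension, some method finds an $\epsilon$-solution in
$K_\tau$ with probability at least $\frac12$ for every normalized mapping. Then
\[\frac{\kappa^2-1}{512\,\epsilon}<n^*\le29\,\frac{\kappa^2-1}\epsilon+\log_2\frac1\epsilon+3.\]
\end{corollary}

\begin{proof}
Since $K_{1/2}\subset K_0$, both theorems apply to both balls. The integer
$n:=\lfloor\alpha^2/(512\epsilon)\rfloor$ is at least $\max\{1,\alpha^2\}$, and Theorem \ref{lower}
with $\delta=\frac14$ shows that $n^*\ge n+1$.
\end{proof}

\begin{remark}
The order $1/\epsilon$ is a set-valued phenomenon. A single-valued $F$ has only one zero, which lies
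in $K_{1/2}$ and is approximated at a linear rate by the iteration from \cite{Zarantonello}.
Corollary \ref{cost} also shows that the smaller ball from \cite{BR13} is no more expensive, in order
of magnitude, than the larger one from \cite{BR10}, and that neither randomization nor access to
complete images improves the order attained by \eqref{iteration}.
\end{remark}

Up to the tolerance, the methods considered so far search in $K_\tau(\rho)$ with $\rho>1$. A ball
with $\rho<1$ may contain no solution at all. The last theorem shows that the search is intractable
even if it does contain one.

\begin{theorem}\label{exponential}
Let $\tau\in\{0,\frac12\}$, $1/\kappa<\rho_0\le\rho_1<1$ and $d\ge3$. There are a constant
$c=c(\kappa,\rho_0)>0$ and a normalized mapping $F_0:\R^d\to\CC(\R^d)$ without solutions in
$K_\tau(\rho_1)$ that have the following property. For every method with $n$ evaluations, there is a
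normalized mapping $F$ with a solution in $K_\tau(\rho_0)$ such that, with probability at least
$1-(n+1)e^{-c(d-1)}$,
\begin{itemize}
\item[a)] the method receives the same answers for $F$ as for $F_0$, and
\item[b)] its output $x$ satisfies $x\notin K_\tau(\rho_1)$ or
$\dist(x,S_F)>(1-\rho_1)/(4\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=(t,\xi)\in\R\times\R^{d-1}$. Choose $a\in(0,\alpha)$ such that $b:=\sqrt{1+a^2}$ satisfies
$\rho_0b>1$, and put
\[t_0:=\tau+(1-\tau)\frac{\rho_0}b\in(0,1),\qquad r_0:=(1-\tau)\frac{\rho_0a}b\in(0,1).\]
Then $(t_0,\zeta)\in K_\tau(\rho_0)$ whenever $|\zeta|=r_0$, and
\[q:=\frac{1-t_0}{ar_0}=\frac{b-\rho_0}{\rho_0a^2}\in(0,1).\]
Choose $s\in(0,\frac14(1-\rho_1)]$ so small that $\beta:=1+s$ satisfies
$a^2+2\beta s+\beta^2\le\kappa^2$, and let $R:=\max\{2a/s,\,4/(st_0)\}$. For $\zeta\in\R^{d-1}$ with
$|\zeta|=r_0$, define
\begin{align*}
\phi_\zeta(x)&:=\min\{1,\ t_0+a|\xi-\zeta|\},\\
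G_\zeta(x)&:=\co\big(\{\phi_\zeta(x)e_0\}\cup\{(2,\eta):|\eta|\le R\}\big),\qquad
F_\zeta(x):=G_\zeta(x)-\beta x.
\end{align*}
Let $F_0$ be defined in the same way with the constant function $1$ in place of $\phi_\zeta$.

For a unit vector $p=(p',p'')\in\R\times\R^{d-1}$, we have
\[m_{G_\zeta}(x,p)=\min\{\phi_\zeta(x)p',\ 2p'-R|p''|\}.\]
This function of $x$ is constant if $|p''|>2/R$. Otherwise, its gradient $g$ is almost everywhere
orthogonal to $e_0$ and of norm at most $a$, so that $|\langle g,p\rangle|\le2a/R\le s$. By
Proposition \ref{criterion} and the choice of $s$, the mapping $F_\zeta$ is $(-1)$-ROSL and
$\kappa$-Lipschitz, and so is $F_0$. As $q<1$, we have $\phi_\zeta(0)=1$, and all these mappings are
normalized with the same image at the origin.

At $z:=(t_0,\zeta)$, the set $G_\zeta(z)$ consists of all $(y,\eta)$ with
$t_0+(2-t_0)|\eta|/R\le y\le2$. It contains $\beta z$, because $\beta t_0\le2$ and
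$(2-t_0)\beta r_0/R\le4/R\le st_0$. Hence $F_\zeta$ has the solution $z\in K_\tau(\rho_0)$. On the
other hand, every $x\in K_\tau(\rho_1)$ satisfies $t\le1-\frac12(1-\rho_1)$, and thus
\begin{equation}\label{defect}
\dist(0,F_0(x))\ge1-\beta t>\tfrac14(1-\rho_1)\quad\text{for all }x\in K_\tau(\rho_1).
\end{equation}

Now let $\zeta$ be uniformly distributed on the sphere of radius $r_0$, and fix $x$. If
$F_\zeta(x)\ne F_0(x)$, then $|\xi-\zeta|<q|\zeta|$, and consequently
\[2\langle\xi,\zeta\rangle>|\xi|^2+(1-q^2)|\zeta|^2\ge2\sqrt{1-q^2}\,|\xi|\,|\zeta|.\]
For a unit vector $e\in\R^k$ and $0\le\vartheta<1$, the cap $\{u:\langle u,e\rangle\ge\vartheta\}$
of the unit sphere of $\R^k$ has normalized measure at most $\exp(-k\vartheta^2/2)$, see
\cite[Lemma 2.2]{Ball}. Therefore $F_\zeta(x)\ne F_0(x)$ has probability at most $e^{-c(d-1)}$,
where $c:=\frac12(1-q^2)$.

The points $x^1,\dots,x^{n+1}$ produced by the method for $F_0$ are independent of $\zeta$. With
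probability at least $1-(n+1)e^{-c(d-1)}$, the mappings $F_\zeta$ and $F_0$ agree at all of them. In
this case a) holds, and b) follows from \eqref{defect} and \eqref{error:bound}. By averaging, the
same probability bound holds for some fixed $\zeta$.
\end{proof}

\begin{remark}
Take $\tau=0$, $\rho_0$ close to $1/\kappa$ and $\rho_1$ close to $1$. Then
$\dist(0,S_F)\le\rho_0$ and $\dist(0,S_{F_0})>\rho_1$. By statement a), a method that encloses the
distance to the solution set in an interval $[D,\kappa'D]$ with a fixed $\kappa'<\kappa$, and is
correct with probability $\frac23$, needs exponentially many evaluations. For $\kappa'=\kappa$,
estimate \eqref{two:sided} provides such an interval from $F(0)$ alone.
\end{remark}

\begin{remark}
The constants in Corollary \ref{cost} have not been optimized. Both lower bounds use large
dimensions, and the cost of localization in a fixed dimension is not determined here.
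\end{remark}

\section*{Appendix}

The following criterion restates the two defining inequalities in terms of support functions.

\begin{proposition}\label{criterion}
Let $G:\R^d\to\CC(\R^d)$ and $\beta\in\R$. Assume that for every unit vector $p$, the function
$m_G(\cdot,p)$ is Lipschitz and its gradient $g$ satisfies
\[\langle g,p\rangle\le\beta-1\qquad\text{and}\qquad|g-\beta p|\le\kappa\]
almost everywhere. Then $F(x):=G(x)-\beta x$ is $(-1)$-ROSL and $\kappa$-Lipschitz.
\end{proposition}

\begin{proof}
The gradient of $m_F(\cdot,p)$ is $g-\beta p$. Both bounds are preserved by mollification.
Integrating along segments and passing to the limit, we obtain
\[|m_F(x',p)-m_F(x,p)|\le\kappa|x'-x|\qquad\text{and}\qquad m_F(x+tp,p)\le m_F(x,p)-t\]
for all $x,x'\in\R^d$ and $t\ge0$. The Hausdorff distance of $F(x)$ and $F(x')$ equals
$\max_{|p|=1}|m_F(x',p)-m_F(x,p)|$, so that $F$ is $\kappa$-Lipschitz. If $x'=x+tp$ and
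$y\in F(x)$, then a minimizer $y'$ of $\langle p,\cdot\rangle$ on $F(x')$ satisfies
$\langle y'-y,x'-x\rangle\le-t^2$.
\end{proof}

\end{document}
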